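# Learning generic meshed grids with long cycles when almost all buses are hidden

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article studies how many voltage meters are needed to learn a meshed power grid when no injection is measured. The data are one covariance matrix of voltage magnitudes and phases, under linearized ac power flow with uncorrelated injections. The meters include the neighbors of the substation and at least one non-leaf bus. The lines, their admittances, the injection statistics and the number of hidden buses are all unknown. We give a combinatorial condition under which, for generic parameters, the true grid is the only smallest grid that fits the data, up to a common scale factor. If cycles are long compared with the distances to the meters, this uniqueness holds exactly when every hidden bus has degree at least three. For almost every $N$-bus regular grid of fixed degree at least three with no cycle shorter than a bound of order $\log\log N$, any prescribed set of order $\sqrt N\log^{11}N$ meters suffices. Every generic grid needs order $\sqrt N$. The results establish identifiability and consistency, but not an efficient algorithm.

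**Keywords**—distribution grids, topology, hidden nodes, identifiability, meter placement.

## I. INTRODUCTION

Operators of distribution grids often have incomplete records of the lines in service, and real-time meters cover few buses. This has motivated methods that infer the topology from ambient voltage fluctuations [1]. When all buses are observed, the inverse voltage covariance can reveal meshed topologies [2]. When some are hidden, most guarantees concern radial grids. They use injection measurements or probing [3], [4], [5], or require hidden buses to be non-adjacent [6].

Doddi, Deka and Salapaka [7] considered meshed grids with voltage data alone; see also [8]. They read the topology from the sparse part of the observed inverse covariance, provided cycles have length at least five and hidden buses are non-leaves at least three hops apart. At least two thirds of the buses must then carry meters, and the guarantee presumes that a sparse plus low-rank decomposition succeeds. Once hidden buses outnumber observed ones, their contribution need not have low rank. The goal of this article is to find out whether the covariance still determines the grid in that regime, and how few meters are enough.

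### A. Contribution

We use the linearized ac model of [7] with uncorrelated injections. The neighbors of the substation and at least one non-leaf bus are metered, and the grid is connected and meshed. We call it *determined* if every grid that has the same observed covariance and no larger size is a rescaled copy of it. Competing grids may have short cycles and a different number of hidden buses. For generic admittances and injection covariances, we prove the following.

- The grid is determined if hidden buses have degree at least three and the meters satisfy a condition on shortest paths (Theorem 2).
- Suppose each hidden bus reaches meters within $r$ hops in two directions, and cycles have length at least $8r+26$. Then the grid is determined *if and only if* every hidden bus has degree at least three (Theorem 3).
- For fixed degree at least three, almost every regular grid whose cycles are longer than a constant depending on $\epsilon$ is determined by $N^{1/2+\epsilon}$ meters, placed without knowledge of the topology. With a cycle bound of order $\log\log N$, order $\sqrt N\log^{11}N$ meters suffice (Theorem 4). The exponent $1/2$ is optimal (Theorem 1).

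These results do not contain those of [7], which allow shorter cycles and hidden buses of degree two. Genericity may also exclude special cases such as a common $r/x$ ratio.

The closest results outside power systems are [9] and [10]. Anandkumar and Valluvan [9] learn latent graphical models with long cycles under correlation decay. Voltages are not Markov with respect to the grid graph, and we assume no decay. Anandkumar, Hassidim and Kelner [10] recover sparse random graphs from shortest and second-shortest path lengths among about $N^{11/12}$ nodes, and prove a lower bound of about $\sqrt N$. The discrete Calderón problem [11], [12] is also related, but it uses known boundary currents.

Our proofs borrow several ideas. Jacobian ranks are bounded by degeneration in [13], and for resistor networks in [14]. Quartet identities come from tree metrics [15]. The varieties of two unknown graphs are compared in [16], and rank-one elements of tangent spaces are used in [17]. Rank-one matrices are detected through linearized minors in [18].

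Section II presents the model and the obstructions to learning. Section III proves three properties of the observed covariance. Section IV derives uniqueness and a consistent estimator. Section V counts meters, and Section VI concludes.

## II. POWER FLOW MODEL AND METER PLACEMENT

**Notation:** The non-reference buses and the lines between them form a simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ buses and $L$ lines. The $m$ buses in $\mathcal O$ are observed, and those in $\mathcal H=\mathcal V\setminus\mathcal O$ are hidden. The substation is the reference bus and is joined to $\mathcal G$ by one or more further lines. Degrees, leaves, cycles and the hop distance $d$ always refer to $\mathcal G$.

A unique shortest path from $a$ to $b$ is written $[a,b]$, with $a=b$ allowed. It is an *observed path* if $a,b\in\mathcal O$. For a function $f$ on buses or on lines, $f[a,b]$ is its sum along the path. The indicator vector of a set $S$ is $\mathbf 1_S$, and $e_k=\mathbf 1_{\{k\}}$.

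Let $V=v+\hat\imath\theta$ and $s=p-\hat\imath q$ be the fluctuations of voltages and injections. The linearized ac power flow model of [7] is
$$YV=s, \tag{1}$$
where $Y$ is the reduced Laplacian weighted by the line admittances. We allow any nonzero complex admittances that make $Y$ invertible, and any $2\times2$ covariance for each $(p_k,q_k)$. The following assumption applies to all grids, including competing ones.

**Assumption 1:** Injections at different buses are uncorrelated, and every neighbor of the substation is observed.

**Voltage Statistics:** Put $Y_1=Y$ and $Y_2=\overline Y$. Let $C^{11},C^{12},C^{22}$ be the diagonal matrices with entries $\mathbb E s_k^2$, $\mathbb E|s_k|^2$, $\mathbb E\bar s_k^2$. The real covariance of the observed magnitudes and phases is equivalent to the three blocks
$$\Sigma^{ij}=\big(Y_i^{-1}C^{ij}Y_j^{-1}\big)_{\mathcal O\mathcal O},\qquad ij\in\{11,12,22\}. \tag{2}$$

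Multiplying $Y$ and $s$ by one complex number leaves Eq. 2 unchanged, and redundant hidden buses can always be added. We therefore define the *size* of a grid as $2L+3N$, the number of real parameters on $\mathcal G$.

**Definition 1.** A grid is *determined* if every grid with the same observed buses, the same observed covariance and no larger size is obtained from it by relabeling hidden buses and multiplying all admittances and injections by one nonzero complex number.

Injections are compared through their covariances. A statement holds for *generic* parameters if it holds outside the zero set of a nonzero polynomial. It then holds for almost all physically admissible parameters.

**Theorem 1.** *Consider a connected grid under Assumption 1, with generic parameters.*

- *(a) If a hidden bus has degree at most two, the grid is not determined.*
- *(b) If $m(2m+1)<2L+3N$, the grid is not determined.*
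- *(c) If more than $m(2m+1)$ hidden buses have degree three, a strictly smaller grid has the same observed covariance.*

*Proof:* (a) A hidden leaf can be merged into its neighbor. Let hidden bus $k$ have exactly two neighbors $l,l'$. Eliminating $k$ gives one equivalent line and injections $s_l+\lambda s_k$ and $s_{l'}+(1-\lambda)s_k$. The 13 real parameters of the two lines and three buses thus act through 12 real numbers: one admittance and a $4\times4$ covariance. The constant rank theorem gives a curve of grids with the same data. The substation lines are fixed along it, so it is not a rescaling.

(b) There are at least $2L+3N+2$ real parameters and only $m(2m+1)$ data. Generic fibers therefore have dimension greater than two, the dimension of the rescalings.

(c) Multiply the injection covariances of these buses by factors $1+\tau\xi_k$. Some $\xi\neq0$ leaves the data unchanged for all $\tau$. Move $\tau$ from zero until the first factor vanishes. A star–triangle transformation removes that bus without increasing $L$. ■

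We now state the condition on the meters. A *metered tree* is a subtree of $\mathcal G$ whose leaves are observed and each of whose paths is the unique shortest path between its ends. It *covers* bus $k$ if it contains every line with an end within two hops of $k$. Paths $[a,b]$ and $[a',b']$ are *separated* if
$$d(a,b)+d(a',b')<\max\{d(a,a')+d(b,b'),\ d(a,b')+d(a',b)\}. \tag{3}$$
Disjoint paths in a subtree whose paths are all shortest are separated. By the triangle inequality, subpaths of separated paths are separated. In particular, separated paths are disjoint.

**Definition 2.** $\mathcal O$ *resolves* $\mathcal G$ if, for any buses $k,l$, one of the following holds.

- One metered tree covers both $k$ and $l$.
- Two metered trees cover $k$ and $l$ respectively, and every leaf-to-leaf path of the first is separated from every leaf-to-leaf path of the second.

If $d(k,l)\le2$, only the first case is possible. The remaining assumptions concern the true grid alone and hold until the end of Section IV.

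**Assumption 2:** $\mathcal G$ is connected and has a cycle, and some observed bus is not a leaf.

**Assumption 3:** Hidden buses have degree at least three, and $\mathcal O$ resolves $\mathcal G$.

**Lemma 1.**

- *(a) Let $(kl)$ be a line, and let a metered tree contain all lines at $k$ and $l$. Then $\mathbf 1_{\{k,l\}}$ is a linear combination of indicators of observed paths in the tree, each containing $k$ or $l$.*
- *(b) Let $S$ be one bus or the two ends of a line, and let $n\in\{2,3\}$. Every bus at distance at least $n$ from $S$ is joined to an observed bus by a walk that stays at distance at least $n$ from $S$.*

*Proof:* (a) If $k$ is observed, put $a=a'=k$. Otherwise take leaves $a,a'$ in two branches at $k$ that do not contain $l$. Choose $b,b'$ in the same way at $l$. Then
$$\mathbf 1_{\{k,l\}}=\mathbf 1_{[a,b]}+\mathbf 1_{[a',b']}-\mathbf 1_{[a,a']}-\mathbf 1_{[b,b']}. \tag{4}$$

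(b) Walk toward $S$ until the distance is $n$. This bus lies in a metered tree covering $S$. Continue in that tree, away from $S$, to a leaf. ■

## III. VOLTAGE STATISTICS AT FEW OBSERVED BUSES

We first enlarge the model. Let $\pi=(Y_1,Y_2,C^{11},C^{12},C^{22})$, where the $C^{ij}$ are arbitrary complex diagonal matrices. The matrices $Y_1,Y_2$ are now unrelated. They are invertible and complex symmetric, with free diagonals and with off-diagonal entries supported on $\mathcal E$. Eq. 2 defines a rational map $\Phi_{\mathcal G}$. The Zariski closure $X_{\mathcal G}$ of its image is irreducible.

Consider the substitution
$$Y_i\mapsto c_i\Gamma_iY_i\Gamma_i,\qquad C^{ij}\mapsto c_ic_j\Gamma_iC^{ij}\Gamma_j, \tag{5}$$
with nonzero scalars $c_i$ and invertible diagonal $\Gamma_i$. If each $\Gamma_i$ equals one on $\mathcal O$, it leaves $\Phi_{\mathcal G}$ unchanged. We call the tangent vectors of these substitutions *gauge directions*. Where the diagonals of $Y_1,Y_2$ have no zero, they form a space of dimension $2(N-m)+2$, and no nonzero one fixes both $Y_1$ and $Y_2$. Hence, for every graph whose buses include $\mathcal O$,
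$$\dim X_{\mathcal G}\le 2L+3N+2m-2. \tag{6}$$

The first property is that two of the three blocks already fix the admittances locally.

**Lemma 2.** *For generic $\pi$, every direction along which $\Sigma^{12}$ and $\Sigma^{22}$ are stationary is the sum of a gauge direction and a change of $C^{11}$.*

*Proof:* These sums are stationary directions and have codimension $2L+2N+2m-2$. It suffices to find one point where the Jacobian of $(\Sigma^{12},\Sigma^{22})$ has at least this rank. Put
$$Y_i=\Gamma_i^{-1}(I-tA_i)\Gamma_i^{-1},\qquad C^{ij}=\Gamma_i^{-1}D^{ij}\Gamma_j^{-1}.$$
Here $A_i$ is symmetric and supported on $\mathcal E$, $D^{ij}$ is diagonal, and $\Gamma_i$ is diagonal and equal to one on $\mathcal H$. For fixed $t$, the two blocks depend on $2L+2N+2m$ parameters.

Expanding the inverses in walks shows that $t^{-d(a,b)}\Sigma^{ij}_{ab}$ is analytic at $t=0$. For an observed path, its value there is
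$$\Gamma_i(a)\Gamma_j(b)\sum_{x\in[a,b]}D^{ij}_x\prod_{e\in[a,x]}A_i(e)\prod_{e\in[x,b]}A_j(e).$$
Linearize at $A_i(e)=1$ and $\Gamma_i=I$, taking the entries of $D=D^{12}$ and $D'=D^{22}$ algebraically independent over $\mathbb Q$. Let $\alpha_i,\gamma_i,\delta^{ij}$ be the variations of $A_i,\Gamma_i,D^{ij}$. Write $\delta=\delta^{12}$, $\delta'=\delta^{22}$ and $u_i(a,x)=\gamma_i(a)+\alpha_i[a,x]$. A stationary direction at $t=0$ satisfies, on every observed path,
$$\sum_{x\in[a,b]}\Big(D^{ij}_x\big(u_i(a,x)+u_j(b,x)\big)+\delta^{ij}_x\Big)=0,\qquad ij\in\{12,22\}. \tag{7}$$
We show that the only solutions are the *trivial* ones, $\alpha_i=0$, $\gamma_i\equiv\mu_i$, $\delta^{ij}=-(\mu_i+\mu_j)D^{ij}$. They form a two-dimensional space, so the required rank then holds for small $t\ne0$.

*Step 1: splitting a tree.* Let $P,Q$ be disjoint sets of observed buses in a metered tree, with $|P|\ge3$ and $|Q|\ge2$. Suppose all paths from $P$ to $Q$ contain $k$. We claim that both $u_i(\cdot,k)$ are constant on $P$.

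Put $\sigma_a=D[a,k]$ and $\sigma'_a=D'[a,k]$. For $a\in P$ and $b\in Q$, the left side of Eq. 7 for block 12 is $u_1(a,k)\sigma_b+\sigma_au_2(b,k)$, plus a function of $a$ and a function of $b$. Taking differences in both arguments gives
$$\big(u_i(a,k)-u_i(a',k)\big)(\sigma_b-\sigma_{b'})+(\sigma_a-\sigma_{a'})\big(u_j(b,k)-u_j(b',k)\big)=0 \tag{8}$$
for $(i,j)=(1,2)$. Reversing the path gives the case $(2,1)$, and block 22 gives $(2,2)$ with $\sigma'$ in place of $\sigma$.

The $\sigma_a$ are linearly independent forms in $D$. Their values are therefore distinct, and the functions $1,\sigma,\sigma'$ are independent on $P$. By the cases $(2,1)$ and $(2,2)$, the function $u_2(\cdot,k)$ on $P$ is affine in $\sigma$ and also affine in $\sigma'$. Hence it is constant. The same two cases make $u_1(\cdot,k)$ and $u_2(\cdot,k)$ constant on $Q$. The case $(1,2)$ completes the claim.

*Step 2: lines of the core.* The *core* is what remains of $\mathcal G$ after leaves are repeatedly deleted. It is nonempty and connected, and the rest of $\mathcal G$ consists of trees hanging from it. For a core bus $k$, take a metered tree covering $k$ and add the whole tree hanging at $k$. The result is still a metered tree. Let $W_k$ be its set of observed buses.

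Extend a core line $(kl)$ to a core path $k'',k',k,l,l',l''$. This path lies in the tree. Each of its four inner buses is observed or has a third branch. So each of its six buses is the nearest point on the path to some member of $W_k$. Let $a$ and $b$ be such members for $k$ and $l$.

Let $Q_k\subset W_k$ consist of the buses in the branch at $k$ containing $k'$. Define $Q_l\subset W_k$ likewise with $l,l'$. By Step 1, $u_i(\cdot,k)$ is constant on $W_k\setminus Q_k$, and $u_i(\cdot,l)$ is constant on $W_k\setminus Q_l$. Both sets contain $a$ and $b$, so
$$u_i(a,k)=u_i(b,k)=u_i(b,l)+\alpha_i(kl)=u_i(a,l)+\alpha_i(kl)=u_i(a,k)+2\alpha_i(kl).$$
Thus $\alpha_i$ vanishes on the core. The two sets together cover $W_k$, so $u_i(\cdot,k)$ is a constant $\mu_i(k)$ on $W_k$.

*Step 3: the scale.* Let $w_i(x)$ be the sum of $\alpha_i$ along the path from the core to $x$. Then $\gamma_i(a)=\mu_i(k)-w_i(a)$ on $W_k$. For $a,b\in W_k$, let $x$ be a bus of $[a,b]$ nearest to the core. The sum of Eq. 7 for block 12 in both orientations, and Eq. 7 for block 22, give
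$$\begin{aligned}\delta[a,b]&=\big(w_1(x)+w_2(x)-\mu_1(k)-\mu_2(k)\big)D[a,b],\\ \delta'[a,b]&=2\big(w_2(x)-\mu_2(k)\big)D'[a,b].\end{aligned} \tag{9}$$
On a core line $(kl)$, Lemma 1(a) yields
$$\delta_k+\delta_l=-(\mu_1(k)+\mu_2(k))(D_k+D_l),\qquad \delta'_k+\delta'_l=-2\mu_2(k)(D'_k+D'_l).$$
Exchanging $k$ and $l$ shows that $\mu_i(k)=\mu_i(l)$. After subtracting a trivial solution, we may assume $\mu_i\equiv0$.

*Step 4: hanging trees.* For $x$ in the tree hanging at core bus $k$, including $x=k$, put $\phi(x)=\delta[k,x]-\delta_k/2$. Define $\phi'$ likewise from $\delta'$. By Step 3, both functions change sign along each core line.

They vanish at every observed bus $a$ of this tree. Indeed, take $b,b'\in W_k$ beyond two different core lines at $k$. Then $2\phi(a)=\delta[a,b]+\delta[a,b']-\delta[b,b']=0$ by Eq. 9, and the same holds for $\phi'$.

Let $x$ lie outside the core and have parent $x^-$. For each observed path $[a,b]$ whose bus nearest to the core is $x$, Eq. 9 now reads
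$$\begin{aligned}\phi(x)+\phi(x^-)&=-(w_1(x)+w_2(x))D[a,b],\\ \phi'(x)+\phi'(x^-)&=-2w_2(x)D'[a,b].\end{aligned} \tag{10}$$
If there are two such paths, then $w_1(x)=w_2(x)=0$, and $\phi,\phi'$ change sign along $(xx^-)$. There is only one such path exactly when $x$ is a leaf or a *fork*, meaning a hidden bus whose children are exactly two leaves. The remaining buses form a connected set, which contains an observed bus by Assumption 2. Hence $\phi=\phi'=0$ at every bus other than a fork.

Let $x$ be a fork with leaves $a,b$, and put $\eta=w_1-w_2$. Let $E(a,b)=0$ denote the difference of the two orientations of Eq. 7 for block 12. Take $c\in W_k$ beyond a core line at $k$. Using $\gamma_i=-w_i$, we find
$$\begin{aligned}E(a,c)-E(b,c)&=-2D_a\eta(a)+2D_b\eta(b),\\ E(a,b)&=2D_a(\eta(x)-\eta(a))-2D_b(\eta(x)-\eta(b)).\end{aligned}$$
Therefore $D_a\eta(a)=D_b\eta(b)$ and $\eta(x)=0$. Eq. 10 at the leaf $a$ gives $\phi(x)+D_a\eta(a)=\phi'(x)D_a/D'_a$, and likewise at $b$. Since $D_a/D'_a\ne D_b/D'_b$, we get $\phi'(x)=0$. Eq. 10 at $x$ then gives $w_2(x)=0$, hence $w_1(x)=0$ and $\phi(x)=0$.

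Finally, Eq. 10 gives $w_1=w_2=0$ at all leaves. Thus $w_i,\phi,\phi'$ vanish everywhere, and so do $\alpha_i,\gamma_i,\delta,\delta'$. ■

**Note:** The limit $t\to0$ only shows that a polynomial is nonzero. The true grid need not be weakly coupled.

In the next two lemmas, $Y$ is a generic symmetric matrix supported on $\mathcal E$ and the diagonal. Let $z_k$ be the columns of $Z=(Y^{-1})_{\mathcal O\mathcal V}$. They are nonzero, since $\mathcal G$ is connected.

**Lemma 3.** *If $M=\sum_k\kappa_kz_kz_k^T$ has rank at most one, then at most one $\kappa_k$ is nonzero. In particular, the matrices $z_kz_k^T$ are linearly independent.*

*Proof:* Put $P_{kl}=\kappa_k\kappa_l$ for $k\ne l$, and $P_{kk}=0$. The vanishing $2\times2$ minors of $M$ give
$$\sum_{k,l}P_{kl}\big(z_k(a)z_k(b)z_l(a')z_l(b')-z_k(a)z_k(b')z_l(a')z_l(b)\big)=0. \tag{11}$$
It suffices to show, for one $Y$, that this linear system has no nonzero symmetric solution with zero diagonal.

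Take $Y=I-tA$, with $A$ the adjacency matrix. Let $[a,b]$ and $[a',b']$ be separated observed paths, labeled so that the second term attains the maximum in Eq. 3. Dividing Eq. 11 by $t^{d(a,b)+d(a',b')}$ and letting $t\to0$ in its coefficients gives
$$\mathbf 1_{[a,b]}^TP\,\mathbf 1_{[a',b']}=0. \tag{12}$$
We show that these limiting equations force $P=0$. Injectivity then persists for small $t$.

Call a set *basic* if it is one observed bus or the two ends of a line. We claim that $\mathbf 1_S^TP\mathbf 1_T=0$ for basic sets at distance $n\ge3$. Let $k\in S$ and $l\in T$ be nearest to each other. If they are covered by two separated trees, the claim follows from Lemma 1(a) and Eq. 12.

Otherwise, one tree covers both and contains the path $k=x_0,\dots,x_n=l$. Delete the lines $(x_1x_2)$ and $(x_{n-2}x_{n-1})$. The components containing $S$ and $T$ are disjoint. They are metered, because each of $x_1,x_{n-1}$ is observed or retains two lines. Lemma 1(a) and Eq. 12 again prove the claim.

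Now let $T$ be one bus or the ends of a line. Suppose a vector sums to zero on every basic set at distance at least three from $T$. It alternates in sign along the walks of Lemma 1(b) and vanishes at their observed ends. So it vanishes at every bus at distance at least three from $T$. Apply this first to $P\mathbf 1_T$ for basic $T$, and then to $Pe_k$ with $T=\{k\}$. We get $P_{kl}=0$ whenever $d(k,l)\ge3$.

It remains to treat $d(k,l)=2$, and then $d(k,l)=1$. In a tree covering both buses, choose observed paths through $k$ and through $l$ that use no line of $[k,l]$. They are disjoint, and all other pairs of buses in Eq. 12 are farther apart than $k,l$. Hence $P_{kl}=0$. ■

The last property singles out the columns of $Y$ by their sparsity. It uses the following result [19]: the generic rank of $(Y^{-1})_{AB}$ is the minimum size of a set of buses meeting every path from $A$ to $B$. This set may intersect $A$ and $B$.

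**Lemma 4.** *Let $f\in\mathbb C^{\mathcal V}$ satisfy $f(k)\ne0$ and vanish on $\mathcal O'=\mathcal O\setminus\{k\}$. Then $Yf$ has at least $\deg k+1$ nonzero entries, with equality only if $f$ is a multiple of $e_k$.*

*Proof:* Let $Q$ be the support of $Yf$, and suppose $|Q|\le\deg k+1$. Let $K$ be a smallest set meeting all paths from $\mathcal O'$ to $Q$. The vector $Yf$ is annihilated by $(Y^{-1})_{\mathcal O'Q}$ but not by row $k$. Adding that row thus raises the rank to $|K|+1\le|Q|$. So $|K|\le\deg k$, and some path from $k$ to $Q$ avoids $K$. It follows that $k\notin K$ and that $K$ meets every path from $k$ to $\mathcal O'$.

In a metered tree covering $k$, each of the $\deg k$ branches must contain exactly one bus of $K$. That bus is the neighbor of $k$, since the neighbor is observed or has two further branches. Hence $K$ is the set of neighbors of $k$.

By Lemma 1(b) with $n=2$, we have $Q\subseteq K\cup\{k\}$, and the rank bound forces equality. The kernel of $(Y^{-1})_{\mathcal O'Q}$ is then one-dimensional. It contains both $Yf$ and $Ye_k$. ■

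## IV. LEARNING THE GRID FROM OBSERVED VOLTAGES

**Theorem 2.** *Under Assumptions 1–3, a grid with generic parameters is determined. Moreover, if a graph $\mathcal G'$ has no larger size and $X_{\mathcal G'}$ contains the observed covariance, then $\mathcal G'$ is $\mathcal G$ with its hidden buses relabeled.*

*Proof:* We begin in the enlarged model and write $Y=Y_1$. Up to relabeling, there are finitely many graphs $\mathcal G'$ of no larger size. Let $\mathcal U$ be a nonempty Zariski open set of parameters $\pi$ with the following properties.

- The conclusions of Lemmas 2–4 hold.
- All permitted entries of $Y_1,Y_2,C^{11}$ are nonzero.
- The numbers $\chi_{kl}=Y_{kl}^2/(Y_{kk}Y_{ll})$ for $(kl)\in\mathcal E$, and their reciprocals, are all distinct.
- $\Phi_{\mathcal G}(\pi)$ is a smooth point of $X_{\mathcal G}$. It lies in $X_{\mathcal G'}$ only if $X_{\mathcal G}\subseteq X_{\mathcal G'}$.

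*Step 1: the varieties agree.* By Lemmas 2 and 3, the kernel of $d\Phi_{\mathcal G}$ consists of the gauge directions. So Eq. 6 is an equality for $\mathcal G$, and the image of $d\Phi_{\mathcal G}$ at $\pi\in\mathcal U$ is the tangent space of $X_{\mathcal G}$. Suppose $\Phi_{\mathcal G}(\pi)\in X_{\mathcal G'}$. Then Eq. 6 for $\mathcal G'$ and irreducibility give $X_{\mathcal G'}=X_{\mathcal G}$. The two sizes are equal.

*Step 2: the buses agree.* Let $\Phi_{\mathcal G'}(\pi')=\Phi_{\mathcal G}(\pi)$ with $\pi\in\mathcal U$, and mark the quantities of $\pi'$ by primes. Changing entry $l$ of $C'^{11}$ moves the data inside $X_{\mathcal G}$ in the direction $(z'_lz_l'^T,0,0)$. This direction is therefore in the image of $d\Phi_{\mathcal G}$. By Lemma 2, $z'_lz_l'^T$ lies in the span of the $z_kz_k^T$. By Lemma 3, $z'_l$ is a multiple of some $z_k$. Since
$$\sum_lC'^{11}_lz'_lz_l'^T=\sum_kC^{11}_kz_kz_k^T,$$
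every $z_k$ has a nonzero multiple among the $z'_l$. Thus $N'\ge N$.

To prove $N'\le N$ we may use a generic $\pi'$, because $\Phi_{\mathcal G}(\mathcal U)$ contains a dense open subset of $X_{\mathcal G'}$. Eq. 6 is an equality for $\mathcal G'$, so the kernel of $d\Phi_{\mathcal G'}$ there consists of gauge directions. The $z'_lz_l'^T$ are then independent, which gives $N'\le N$.

Hence $N'=N$ and $L'=L$. For every $\pi'$ as above, generic or not, $Z'=Z\Lambda$, where $\Lambda$ is a permutation matrix times an invertible diagonal matrix.

*Step 3: the lines agree.* Let $F=Y^{-1}\Lambda Y'$. Its observed rows equal $Z'Y'$, which are the observed rows of the identity. Since $F$ is invertible, we can relabel the hidden buses of $\mathcal G'$ so that its diagonal has no zero. Column $k$ of $F$ then satisfies the hypothesis of Lemma 4. But $YF=\Lambda Y'$ has at most $2L+N=\sum_k(\deg k+1)$ nonzero entries. So $F$ is diagonal, and it equals one on $\mathcal O$.

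Put $\Pi=(\Lambda F)^{-1}$. Then $Y'=F\Pi YF$, so $\Pi Y$ is symmetric. Let row $k$ of $\Pi$ have its nonzero entry $\lambda_k$ in column $\tau(k)$. Symmetry says that
$$\lambda_kY_{\tau(k),l}=\lambda_lY_{k,\tau(l)}.$$
Permuting the rows of $Y$ by $\tau$ and its columns by $\tau^{-1}$ therefore preserves $Y$ up to row and column scalings.

By Assumption 3, $\mathcal G$ has no cycle of length three or four. So the $2\times2$ submatrices of $Y$ without zeros are exactly the principal submatrices of lines. Scalings preserve their ratios $\chi_{kl}$, and reordering can only invert them. Hence $\tau$ maps each line to itself. As $\mathcal G$ is connected with at least three buses, $\tau$ is the identity. The $\lambda_k$ then agree along lines and equal one constant $c$. We obtain
$$Y'=cFYF, \tag{13}$$
and in particular $\mathcal G'=\mathcal G$.

*Step 4: physical parameters.* The conclusions $\mathcal G'=\mathcal G$ and Eq. 13 are preserved by Eq. 5 with arbitrary $\Gamma_i$, since the scaling of the observed buses can also be applied to a competitor. They thus hold on the open set $\mathcal U^*$ formed by all rescaled copies of $\mathcal U$.

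Let $\mathcal L$ be the linear space of parameters for which the rows of $Y_1,Y_2$ sum to zero at all buses not adjacent to the substation. Take a neighbor $a$ of the substation. For generic $\pi$, the vector $Y_i^{-1}e_a$ has no zero entry, and using it as the diagonal of $\Gamma_i$ moves $\pi$ into $\mathcal L$. So $\mathcal U^*$ meets $\mathcal L$. Physical parameters contain an open subset of the real form of $\mathcal L$ given by $Y_2=\overline{Y_1}$, $C^{22}=\overline{C^{11}}$ and real $C^{12}$. Generic physical parameters therefore lie in $\mathcal U^*$. They also have $Y_{\mathcal H\mathcal H}$ invertible, as positive admittances do.

For a physical competitor, the hidden rows of both $Y$ and $Y'$ sum to zero. By Eq. 13, $Y(F\mathbf 1-\mathbf 1)$ vanishes on $\mathcal H$. Since $F\mathbf 1-\mathbf 1$ vanishes on $\mathcal O$, we get $F=I$ and $Y'=cY$.

Finally, the $z_kz_k^T$ are independent by Lemma 3. The $z_k\bar z_k^T$ are independent by Lemma 2, since no nonzero gauge direction fixes $Y_1,Y_2$. Hence $C'^{11}=c^2C^{11}$ and $C'^{12}=|c|^2C^{12}$. ■

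**Note:** By Step 4, the conclusion about the topology also holds when each meter multiplies its signal $V_a$ by an unknown nonzero complex gain.

### A. Estimation from samples

The distance from a triple of matrices to $X_{\mathcal G'}$ is the infimum of a least-squares fit of Eq. 2. This leads to the following estimator.

---
**Algorithm 1** Smallest consistent grid

**Input:** $n$ samples of the voltages on $\mathcal O$.

1. Compute the empirical blocks $\hat\Sigma=(\hat\Sigma^{11},\hat\Sigma^{12},\hat\Sigma^{22})$.
2. List the graphs whose buses include $\mathcal O$, in order of size.
3. Return the first $\mathcal G'$ with $\operatorname{dist}(\hat\Sigma,X_{\mathcal G'})\le n^{-1/4}$.
---

**Corollary 1.** *Fix a generic grid under Assumptions 1–3. For independent, identically distributed samples with finite fourth moments, Algorithm 1 returns $\mathcal G$, up to hidden labels, with probability tending to one.*

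*Proof:* By Theorem 2, the true blocks $\Sigma$ are at positive distance from the finitely many closed sets $X_{\mathcal G'}$ of other graphs of no larger size. By Chebyshev's inequality, $\|\hat\Sigma-\Sigma\|\le n^{-1/4}$ with probability $1-O(n^{-1/2})$. ■

**Computational Complexity:** Algorithm 1 is an exhaustive search. We prove no polynomial bound in $N$ on its running time or on the number of samples.

## V. NUMBER OF METERS

### A. Grids with long cycles

The *depth* of a placement is the least $r$ such that, for each hidden bus $k$ and each line at $k$, some path of length at most $r$ joins $k$ to an observed bus without using that line.

**Theorem 3.** *Under Assumptions 1 and 2, let the depth be at most $r<\infty$ and the minimum cycle length be at least $8r+26$. For generic parameters, the grid is determined if and only if every hidden bus has degree at least three.*

*Proof:* By Theorems 1(a) and 2, it suffices to show that $\mathcal O$ resolves $\mathcal G$. Put $\rho=r+3$, so cycles have length at least $8\rho+2$. Every connected subgraph of diameter at most $4\rho$ is then a tree whose paths are unique shortest paths.

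For a bus $k$, take the lines with an end within two hops of $k$. From each hidden bus at distance three, add a path of length at most $r$ that leads away from $k$ to a meter. Finite depth excludes hidden leaves of $\mathcal G$. We thus get a metered tree $\mathcal T_k$ of diameter at most $2\rho$ that covers $k$.

If $\mathcal T_k$ and $\mathcal T_l$ meet, their union has diameter at most $4\rho$ and is a metered tree covering both. Suppose they are disjoint, and that paths $[a,b]\subset\mathcal T_k$ and $[a',b']\subset\mathcal T_l$ are not separated. Shortest paths through $a,b,b',a',a$ then form a closed walk of length at most $8\rho$. Its lines form a subgraph of diameter at most $4\rho$, in which disjoint paths are separated. This is a contradiction. ■

**Note:** Let all degrees be at least $q+1\ge3$, with $q$ fixed, and let cycles be longer than $2r$. Meter each bus independently with probability $\min\{1,rq^{1-r}\log q\}$. Then also meter each bus for which one of two fixed branches has no meter within $r$ hops. This has probability at most $2q^{-r}$. So depth at most $r$ is achieved with $O(rq^{-r}N)$ meters, besides those next to the substation. For such grids, the fraction of meters that Theorem 3 needs decays exponentially in the minimum cycle length.

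**Note:** Linear growth of the cycle length with $r$ is necessary. For suitable fixed $q$, there are $(q+1)$-regular graphs with minimum cycle length at least $(4/3-o(1))\log_qN$ [20]. Taking $r=\lceil\frac12\log_qN+2\log_q\log N\rceil$ above gives $o(\sqrt N)$ meters, so Theorem 1(b) applies. The factor 8 therefore cannot be replaced by a number below $8/3$.

### B. Random grids

In a typical grid, the minimum cycle length can be much smaller than the depth, because the metered trees can avoid the few nearby cycles.

**Theorem 4.** *Fix $\Delta\ge3$ and put $q=\Delta-1$. There is a constant $K$ with the following property. For an integer $1\le J\le\log N$, put $h_0=\lceil\log_q2J\rceil$ and $g=20h_0+61$. Fix any set $\mathcal O$ of*
$$m\ge KJ^{10}N^{1/2+2/J}\log N$$
*buses. Draw $\mathcal G$ uniformly from the $\Delta$-regular graphs on $N$ labeled buses with minimum cycle length at least $g$. As $N\to\infty$ with $\Delta N$ even, Assumptions 2 and 3 hold with probability tending to one. Under Assumption 1, the grid is then determined for generic parameters.*

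A constant $J>2/\epsilon$ gives $N^{1/2+\epsilon}$ meters with constant $g$. The choice $J=\lfloor\log N\rfloor$ gives $O(\sqrt N\log^{11}N)$ meters with $g=O(\log\log N)$. Theorem 1(b) requires $m(2m+1)\ge(\Delta+3)N$.

*Proof:* Such graphs exist for large $N$ [21]. We use the pairing model and a switching argument of the kind in [21]. Give each bus $\Delta$ points, and pair the points uniformly subject to the bound on cycles.

*Step 1: one pair at a time.* Condition on $i$ given pairs, and let $x,y$ be two other points. For some $B=O(q^g)=o(N)$, and whenever the denominator is positive,
$$\Pr(x\text{ is paired with }y)\le\frac1{\Delta N-2i-B}. \tag{14}$$
To see this, take a pairing containing $xy$. Choose a point $u$ outside the given pairs whose bus is more than $g+1$ hops from those of $x$ and $y$. There are at least $\Delta N-2i-B$ choices. Let $v$ be its partner, and replace $xy,uv$ by $xu,yv$. A new cycle contains an old path from $\{x,y\}$ to $\{u,v\}$, or an old path from $x$ to $y$ avoiding $xy$. Its length is therefore at least $g$. The new pairing determines the old one and $u$, which proves Eq. 14.

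*Step 2: connectivity.* By Eq. 14, a given set of $s\le N/2$ buses has no outgoing line with probability at most
$$(1+o(1))^s\prod_{0\le i<\Delta s/2}\frac{\Delta s-2i-1}{\Delta N-2i-1}\le(1+o(1))^s\binom{\Delta N}{\Delta s}^{-1/2}\le(1+o(1))^s\binom Ns^{-3/2}.$$
The sum over all such sets tends to zero. This gives Assumption 2.

*Step 3: meters are nearby.* By symmetry we may take $\mathcal O$ uniformly random and independent of $\mathcal G$. Let $\ell$ be least with $q^\ell\ge2(N/m)\log N$. For each directed line, consider the ends of its non-backtracking continuations by $\ell$ steps. Except with probability $\Delta Ne^{-mq^\ell/N}\le\Delta/N$, every such set that has $q^\ell$ distinct buses contains a meter.

*Step 4: exploration.* Fix one or two roots and an integer $3\le R\le4h_0+15$. Put $h=R+h_0$ and $\rho=h+\ell$. Reveal by breadth-first search all lines with an end at distance less than $\rho$ from the roots. A newly found bus takes as its parent the bus from which it was reached. A line leading to a bus found earlier is a *collision*.

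Call the buses of generation $h$ *ports*. A port and its descendants form a *sector*. In each sector choose an observed bus of generation $\rho$, if there is one. Then reveal all lines with an end at distance less than $\rho$ from a chosen bus, continuing to assign parents and record collisions.

The number of revealed lines is at most
$$n_0=O(q^{2h+\ell})=O\big(J^{10}(N/m)\log N\big).$$
By Eq. 14, each is a collision with conditional probability $O(n_0/N)$. So $J$ or more collisions occur with probability at most $(O(n_0^2/N))^J$, which is at most $N^{-4}$ for large $K$. We use only $O(N^2)$ explorations. We may therefore assume that each has fewer than $J$ collisions, and that the event of Step 3 holds.

*Step 5: the trees.* Suppose there is one root, or two roots more than $4h$ apart. Since $g>4h$, the balls of radius $h$ around the roots are disjoint trees. Call a sector *clean* if it contains no end of a collision. Each bus of generation $R$ has $q^{h_0}\ge2J$ ports below it, so one of their sectors is clean. A clean sector has $q^\ell$ buses of generation $\rho$, and hence has a chosen bus. Select one clean sector below each bus of generation $R$, and join its chosen bus to its root through parents. Each root obtains a tree with observed leaves that contains its ball of radius $R$.

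Consider any path of length at most $2\rho$ between two of these leaves. All its lines have been revealed. Among revealed lines, a clean sector is a tree attached to the rest only at its port. So the path begins and ends with the $\ell$ lines between a leaf and its port. Its middle part joins two ports and has length at most $2h$.

For ports of the same root, this part must be the tree path, since $g>4h$. The trees are therefore metered trees. For ports of different roots, no such part exists. Leaves of different trees are thus more than $2\rho$ apart, which gives Eq. 3.

If $d(k,l)>4h_0+12$, use the roots $k,l$ with $R=3$. Otherwise use the single root $k$ with $R=4h_0+15$, whose tree covers both buses. Hence $\mathcal O$ resolves $\mathcal G$, and Theorem 2 applies. ■

## VI. CONCLUSION

Under linearized ac power flow with generic parameters and uncorrelated injections, one voltage covariance matrix can determine a meshed grid in which almost all buses are hidden. The grid is recovered as the smallest explanation of the data, with its admittances and injection covariances, up to a common scale. When cycles are long relative to the depth, hidden buses of degree below three are the only obstruction under our metering assumptions. For almost all regular grids without short cycles, the required number of meters is $\sqrt N$ up to logarithmic factors. Efficient algorithms, sample bounds, grids with many short cycles, and the dc power flow model are left for future work.
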